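# THE PRICE OF STRONG EFFICIENCY IN ROBUST ESTIMATION FOR GENERALIZED LINEAR MODELS, WITH APPLICATIONS TO LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A robust estimator is strongly efficient if it is best for all linear combinations of its $p$ components at once. We determine, up to logarithmic factors, how nearly this can be achieved in the least favourable smooth model. The criterion is local asymptotic maximum mean squared error when a known fraction $rn^{-1/2}$ of the cases is contaminated, with $p$ fixed and $n\to\infty$. The best single bounded score can lose a factor of order $p$ on some linear combination. Starting from a root-$n$ consistent estimate, we construct a one-step estimator that loses at most a factor of order $\max\{1,(p\log p)^{1/2}/\max(1,r)\}$. The covariate distribution is taken as known, or else all covariates lie in a compact set. For one logistic regression design, no estimator of any kind improves this order by more than a power of $\log p$. For logistic regression with normal covariates, bounded signal strength and $r\ge1$, a suitably tuned version loses at most a factor of order $\log p$, while every single score loses order $p$.

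*Some key words:* Bounded influence; Generalized linear models; Logistic regression; Minimax mean squared error; Shrinking neighbourhoods; Strong efficiency.

## 1. INTRODUCTION

A generalized linear model specifies the density of a response $Y$, given a $p$-vector $X=x$, as $f(y;x^T\theta)$. A fitted model is used to estimate many linear combinations $\lambda^T\theta$, such as coefficients, contrasts and the linear predictor at new covariate values. When the model is exact, maximum likelihood is asymptotically best for all of them. This paper asks how much of that property can be kept when some cases are outliers.

Hampel (1978) and Krasker (1980) found bounded scores that minimize a scalar function of the covariance matrix. Krasker & Welsch (1982) sought a score that minimizes the matrix itself, and Stefanski, Carroll & Ruppert (1985) took up the problem for generalized linear models, calling such a score strongly efficient. They identified the only possible candidate, but knew of no example with $p\ge2$ in which it succeeds. Ruppert (1985) showed that it can fail.

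That leaves open how large the failure is, and whether it is caused by robustness or by the use of a single score function. To admit estimators that have no influence function, we replace the bound on sensitivity by its decision-theoretic counterpart, the maximum mean squared error under a contaminated fraction $rn^{-1/2}$ (Rieder, 1994; Kohl, Ruckdeschel & Rieder, 2010). For each $\lambda$ we compare an estimator with the best score designed for that $\lambda$ alone. The largest ratio is the estimator's inefficiency.

For $r\le1$ and large $p$, the smallest inefficiency that can be guaranteed in all smooth models has the following order. The two kinds of contamination are defined in §2.1.

| Procedures allowed | Lower bound | Upper bound |
|---|---|---|
| One score function | $p$ | $p$ |
| All estimators, replacement contamination | $p^{1/2}$ | $(p\log p)^{1/2}$ |
| All estimators, gross errors | $p^{1/2}/(\log p)^6$ | $(p\log p)^{1/2}$ |

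The first row is elementary and is included for comparison. The other two are the main result. For $r>1$ their entries are divided by $r$, until they reach a constant.

It is well known that the bias of M-estimators grows with dimension, and that minimum distance and projection methods can avoid this (Donoho & Liu, 1988; Maronna & Yohai, 1993). Our estimator belongs to that tradition. Modern bounds, such as those of Chen, Gao & Ren (2016, 2018) and Baraud & Chen (2020), concern a global loss. For normal location they give squared error of order $(p+r^2)/n$. Applied to a single linear combination with $r$ fixed, this is again too large by a factor $p$. Direction-dependent accuracy has been studied for heavy-tailed means by Lugosi & Mendelson (2024), and the use of one estimate for many functionals by Bickel & Ritov (2003). We know of no earlier result giving the exponent $1/2$ above, from either side.

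Section 2 constructs the estimator and gives the upper bound. Section 3 treats logistic regression and gives the lower bound. The proofs are in the Appendix.

## 2. THE GENERAL THEORY

### 2.1 The regression model and its contamination

Let $Z=(Y,X)$ have law $P_\theta$ with density
$$g_\theta(y,x)=f(y;x^T\theta)s(x),\tag{2.1}$$
where $\theta$ ranges over an open subset of $R^p$ and $p\ge2$. We call the model *smooth* if $\theta\mapsto g_\theta^{1/2}$ is continuously differentiable in $L^2$, with derivative $\frac12\ell g_\theta^{1/2}$, and $E_\theta(\ell\ell^T)$ is nonsingular. The general theory uses only smoothness, and not the form (2.1). It treats $s$ as known. Corollary 1.1 is the exception on both counts.

Fix $r>0$ and put
$$r_0=\min(1,r),\qquad r_1=\max(1,r).$$
We consider two ways of contaminating an independent sample of size $n$.

(G) *Gross errors.* Each case is independently replaced, with probability $rn^{-1/2}$, by a draw from an arbitrary distribution.

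(R) *Replacement.* At most $rn^{1/2}$ cases are replaced, in a way that may depend on the whole sample and on further randomization.

The risk at $\theta$ of an estimator sequence $\hat\theta$ is
$$R(\lambda)=\lim_{B\to\infty}\limsup_{n\to\infty}\ \sup\ E\min\big[B,\ n\{\lambda^T(\hat\theta-\theta')\}^2\big].\tag{2.2}$$
The supremum is over $|\theta'-\theta|\le Bn^{-1/2}$ and all contaminations of a sample from $P_{\theta'}$. A statement that does not name (G) or (R) holds for both. The letters $c$ and $C$ denote positive absolute constants unless we say otherwise.

### 2.2 Score functions and a benchmark

For a real function $\psi$ of $Z$, write
$$\|\psi\|_r^2=E_\theta\psi^2+r^2\sup\psi^2 .$$
An influence function is a $p$-vector $\psi$ with $E_\theta\psi=0$ and $E_\theta(\psi\ell^T)=I$. Under the usual regularity conditions, the corresponding M-estimator has gross-error risk $\|\lambda^T\psi\|_r^2$ (Rieder, 1994, Chs. 5, 6). The best risk that a score can offer for $\lambda^T\theta$ alone is therefore $m^2(\lambda)$, where
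$$m(\lambda)=\inf\{\|\psi\|_r:\ \psi\text{ real},\ E_\theta\psi=0,\ E_\theta(\psi\ell)=\lambda\}.\tag{2.3}$$
Because the information is nonsingular, $m$ is a norm.

For a single $\lambda$, other estimators can gain only a constant factor. This is a version of a familiar fact about linear functionals (Donoho, 1994).

**PROPOSITION 1.** *In a smooth model, every estimator satisfies $R(\lambda)\ge c\,m^2(\lambda)$ for all $\lambda$.*

### 2.3 A scalar measure of strong efficiency and a reference score

Define
$$\operatorname{ineff}(\hat\theta)=\sup_{\lambda\ne0}\frac{R(\lambda)}{m^2(\lambda)},\qquad \operatorname{ineff}(\psi)=\sup_{\lambda\ne0}\frac{\|\lambda^T\psi\|_r^2}{m^2(\lambda)}.$$
By Proposition 1, an estimator of bounded inefficiency is within a constant factor of every competitor, for all $\lambda$ simultaneously.

We begin with weights of Hampel–Krasker type. Let the symmetric positive definite matrix $A=A(\theta)$ solve
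$$E_\theta(w\,A\ell\ell^TA)=I,\qquad w=\min\{1,\ p^{1/2}/(r_0|A\ell|)\},\tag{2.4}$$
and put $z=r_0wA\ell$. Then $|z|^2\le p$.

**PROPOSITION 2.** *In a smooth model, (2.4) has a unique solution, which is continuous in $\theta$. The influence function $\psi_0=A(z-E_\theta z)/r_0$ has $\operatorname{ineff}(\psi_0)\le10p$.*

### 2.4 A one-step estimator

To improve on $\psi_0$ we bound the score a second time, separately in each direction. Let $\chi(t)=\max\{-1,\min(1,t)\}$. For $e\in R^p$ and a tuning constant $0<h\le1$, define
$$a_e=\chi(e^Tz),\qquad d(e)=r_0^{-1}A\,E_\theta(a_e\ell),\qquad K=\{e:\ e^Td(e)\le h\}.\tag{2.5}$$

Let $\tilde\theta$ be an initial estimator, rounded to a grid of mesh $n^{-1/2}$. Call it *root-$n$ consistent at* $\theta$ if $n^{1/2}(\tilde\theta-\theta)$ is bounded in probability along every sequence of laws allowed in (2.2). Use a tilde for quantities computed at $\tilde\theta$, and put
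$$S(e)=r_0^{-1}n^{-1/2}\sum_{i=1}^n\{\tilde a_e(Z_i)-E_{\tilde\theta}\tilde a_e\}.\tag{2.6}$$
Our estimator is
$$\hat\theta_h=\tilde\theta+n^{-1/2}\tilde A\hat v,\qquad \hat v=\arg\min_v\ \sup_{e\in\tilde K}|S(e)-\tilde d(e)^Tv|.\tag{2.7}$$
The criterion is convex and coercive in $v$. We take the minimizer of smallest length.

**THEOREM 1.** *Let the model be smooth. At every $\theta$ at which $\tilde\theta$ is root-$n$ consistent, the following bounds hold.*

*(a) For $h=\min\{1,\ r_1(p\log p)^{-1/2}\}$,*
$$\operatorname{ineff}(\hat\theta_h)\le C\max\{1,\ (p\log p)^{1/2}/r_1\}.$$

*(b) For $r\ge1$ and $h=1$, $\operatorname{ineff}(\hat\theta_h)\le C(1+p/r^2)$.*

**COROLLARY 1.1.** *In a smooth model of the form (2.1), suppose that $\eta\mapsto f^{1/2}(\cdot;\eta)$ is continuously differentiable in $L^2$ on the real line. Suppose also that all covariates, including contaminated ones, lie in a fixed compact set. Then Theorem 1 remains true when $E_{\tilde\theta}(\cdot)$ in (2.4)–(2.6) is replaced by $n^{-1}\sum_iE_{\tilde\theta}(\cdot\mid X_i)$. This version does not use $s$.*

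*Remarks.* 1. The constants do not depend on the model, on $\theta$ or on $r$. Theorem 1 needs no moment of $\ell$ beyond the second.

2. For a bound at one given $\theta$, the constant initial estimator is enough. Minimum distance estimators supply global initial values under identifiability conditions (Rieder, 1994, Ch. 6).

3. The exponent arises as follows when $r=1$. In units of $m(\lambda)$, the second bounding limits the bias to order $h^{-1/2}$. The part of $S(e)$ that is linear in $z$ contributes an error of order one in each direction. The nonlinear part comes only from cases with $|e^Tz|>1$, and these have total leverage at most $ph$. Lemma 3 shows that it contributes $(ph\log p)^{1/2}$, uniformly in the direction. The two terms balance at $h=(p\log p)^{-1/2}$.

4. The empirical centring in Corollary 1.1 is that of Stefanski et al. (1985). It makes the scores conditionally unbiased in the sense of Künsch, Stefanski & Carroll (1989).

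## 3. APPLICATION TO LOGISTIC REGRESSION

### 3.1 The logistic model

Here $Y$ is binary, with $P(Y=1\mid X=x)=F(x^T\theta)$ and $F(t)=1/(1+e^{-t})$. The score is $\ell=\{Y-F(X^T\theta)\}X$. The model is smooth whenever $E(XX^T)$ is finite and nonsingular.

### 3.2 A lower bound for all estimators

Kashin's (1977) theorem states that, for every $p$, there are two orthonormal bases of $R^p$ whose members $o_1,\dots,o_{2p}$ satisfy
$$\sum_{j=1}^{2p}|o_j^Tv|\ge c\,p^{1/2}|v|\qquad(v\in R^p).\tag{3.1}$$
Let $X$ take each value $2p^{1/2}o_j/r_0$ with probability $r_0^2/(2p)$, and let $X=0$ otherwise. Call this the two-basis design.

**THEOREM 2.** *There is an absolute constant $p_0$ such that, for $p\ge p_0$ and $r>0$, logistic regression with the two-basis design has the following properties at $\theta=0$.*

*(a) Every influence function has $\operatorname{ineff}(\psi)\ge cp$.*

*(b) Under (R), every estimator has $\operatorname{ineff}(\hat\theta)\ge c\max(1,\ p^{1/2}/r_1)$.*

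*(c) Under (G), every estimator has $\operatorname{ineff}(\hat\theta)\ge c\max[1,\ p^{1/2}/\{r_1(\log p)^6\}]$.*

*The estimators may be randomized, and may use both $r$ and the design distribution.*

Theorems 1(b) and 2(b) together give a threshold with no logarithmic gap.

**COROLLARY 2.1.** *Let $r=r(p)$, and consider contamination (R). The smallest attainable inefficiency is bounded, uniformly over smooth models and parameter values as $p\to\infty$, if and only if $\liminf r(p)/p^{1/2}>0$.*

*Remark.* In the two-basis design each linear combination can be estimated with very little bias, by spreading its weight over both bases. The appropriate weights depend nonlinearly on $\lambda$. Theorem 2 shows that when $r$ is small compared with $p^{1/2}$, apart from logarithms, no single fitted vector can reproduce all these estimates.

### 3.3 Example

For light-tailed scores, the gain over M-estimation is much larger than in the worst case.

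**THEOREM 3.** *Let the model be smooth, let $\tilde\theta$ be root-$n$ consistent at $\theta$, and choose coordinates in which $E_\theta(\ell\ell^T)=I$. Suppose that $E_\theta\exp\{(v^T\ell)^2/\kappa^2\}\le2$ for all unit vectors $v$. There are positive constants $c_\kappa$ and $C_\kappa$, depending only on $\kappa$, such that for $h=c_\kappa/\log p$,*
$$\operatorname{ineff}(\hat\theta_h)\le C_\kappa\log p,$$
*whereas every influence function has $\operatorname{ineff}(\psi)\ge c_\kappa r_0^2\,p$.*

Take $X\sim N(0,\Sigma)$ in the logistic model, with $\Sigma$ nonsingular. Then $|v^T\ell|\le|v^TX|$. Also $E(v^T\ell)^2=E\{F'(X^T\theta)(v^TX)^2\}$ is at least $v^T\Sigma v$ times a positive number depending only on an upper bound for $\theta^T\Sigma\theta$. So Theorem 3 applies, with $\kappa$ depending only on that bound.

For $r\ge1$, every bounded influence score is therefore worse than $\hat\theta_h$ by a factor of order at least $p/\log p$ on some linear combination. This includes the scores of Krasker & Welsch and of Stefanski et al. On no linear combination is a score better than $\hat\theta_h$ by more than order $\log p$.

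### 3.4 Conclusions

For fixed $r$, robustness itself forces a worst-case loss of $p^{1/2}$, up to logarithms. Insisting on a single score function raises the loss to $p$. Once the contaminated fraction is of order $(p/n)^{1/2}$, strong efficiency is attainable within a constant, although a single score can still lose order $p$.

The results let $n\to\infty$ before $p$ grows, and $r$ is supplied by the user. We have not closed the logarithmic gaps between Theorems 1 and 2. The inner supremum in (2.7) is not a concave maximization, and we make no claim about its computation.

## APPENDIX

We use the Sudakov–Fernique comparison, Dudley's entropy bound, Gaussian concentration, symmetrization and contraction in their standard forms (Ledoux & Talagrand, 1991). From the same source we use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann: for a norm $\|\cdot\|$ on $R^p$ and $\zeta\sim N(0,I)$, the Euclidean unit ball is covered by at most $\exp\{C(E\|\zeta\|/\epsilon)^2\}$ balls of radius $\epsilon$ in that norm.

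### Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The two-point construction follows Huber (1965). Choose $\delta$ with $\lambda^T\delta=m(\lambda)$ and $\mu^T\delta\le m(\mu)$ for all $\mu$. Put $u=\delta^T\ell$ and $Q=E\min(u^2,|u|/r)$, and let $\psi$ be $\chi(ru)/r$ minus its mean. Then
$$Q=E(\psi u)\le\|\psi\|_r\le(Q+4)^{1/2},$$
so $Q\le3$.

Let $g_0$ and $g_1$ be the densities at $\theta$ and $\theta+\delta/(4n^{1/2})$, and let $H=\{|u|>1/r\}$. Raise each $g_i$ to $\max(g_0,g_1)$ on $H$, and normalize to get a density $q_i$. The mass added is at most $\int_H|g_1-g_0|\le\{3r/4+o(1)\}n^{-1/2}$. Sampling from $q_i$ is thus allowed under (G), and also under (R) apart from an event of vanishing probability.

Projection onto the unit ball of $L^2$ is a contraction, so
$$n\int(q_0^{1/2}-q_1^{1/2})^2\le n\int_{H^c}(g_0^{1/2}-g_1^{1/2})^2\le3/64+o(1).$$
The two product laws are therefore eventually within $1/4$ in total variation. Their values of $n^{1/2}\lambda^T\theta$ differ by $m(\lambda)/4$, which gives the result. ∎

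*Existence and continuity of $A$.* Let $\rho(0)=0$ and $\rho'(t)=\min(t,p^{1/2}/r_0)$ for $t\ge0$. On symmetric positive definite matrices, the function
$$J(A)=E_\theta\rho(|A\ell|)-\log\det A$$
is strictly convex. It tends to infinity at the boundary. It also does so as $\|A\|\to\infty$, since its first term grows linearly. So it has exactly one stationary point.

With $N=E_\theta(w\ell\ell^T)$, stationarity means $AN+NA=2A^{-1}$. This is equivalent to $N=A^{-2}$, which is (2.4). Finally, $J(A)$ is continuous in $\theta$ for each $A$, so convexity makes the minimizer continuous.

Now define the finite measure $d\nu=dP_\theta/(r_0^2w)$. This is a change of density of the kind introduced by Lewis (1978). Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, and put $\varphi(t)=\min(t^2,|t|)$. Then
$$\int zz^Td\nu=I,\qquad d(e)=\int a_ez\,d\nu,\qquad e^Td(e)=\int\varphi(e^Tz)\,d\nu.\tag{A.1}$$
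Since $|z|^2=p$ where $w<1$, taking traces gives $\nu(w<1)\le1$. Since $|e^Tz|\le p^{1/2}|e|$, we also have $e^Td(e)\ge\min(|e|^2,|e|/p^{1/2})$. Hence $K$ lies in the ball $|e|\le p^{1/2}$.

**LEMMA 1.** *For every $\lambda$,*
$$|A\lambda|\le2^{1/2}m(\lambda)/r_1,\qquad \sup_{e\in K}|\lambda^TAe|\le3h^{1/2}m(\lambda)/r_1 .$$

*Proof.* Let $\psi$ be admissible in (2.3). Then $\lambda^TAe=\int r_0\psi\,e^Tz\,d\nu$. We have $\sup|r_0\psi|\le\|\psi\|_r/r_1$. Separating the sets $w=1$ and $w<1$ gives
$$\|r_0\psi\|_\nu^2\le E\psi^2+r_0^2\sup\psi^2\le2\|\psi\|_r^2/r_1^2 .$$
The first claim follows from the Cauchy–Schwarz inequality and (A.1).

For $e\in K$, the part of $e^Tz$ on $\{|e^Tz|\le1\}$ has $L^2(\nu)$ norm at most $h^{1/2}$. The remaining part has $L^1(\nu)$ norm at most $h$. This gives the second claim. ∎

*Completion of the proof of Proposition 2.* By (2.4), $E(\psi_0\ell^T)=I$. Also $E(\lambda^T\psi_0)^2\le|A\lambda|^2$ and $r\sup|\lambda^T\psi_0|\le2r_1p^{1/2}|A\lambda|$. Now apply Lemma 1. ∎

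### Proofs of Theorem 1 and Corollary 1.1

Let $W$ be the centred Gaussian process, linear in its argument, with
$$\operatorname{var}W(a)=r_0^{-2}\operatorname{var}_\theta(a)\le\|a\|_\nu^2 .$$
Define
$$M=\sup_{e\in K}|W\{a_e-d(e)^Tz\}| .$$

**LEMMA 2.** *Under the assumptions of Theorem 1, for every $0<h\le1$,*
$$\operatorname{ineff}(\hat\theta_h)\le Ch^{-1}(1+EM^2/r_1^2).$$

*Proof.* Take $\theta_n=\theta+O(n^{-1/2})$ and any sequence of contaminations. Let $Z_i^0$ be the uncontaminated cases, and put
$$W_n(a)=r_0^{-1}n^{-1/2}\sum_i\{a(Z_i^0)-E_{\theta_n}a\}.$$
Define $M_n$ like $M$, with $W_n$ in place of $W$. We show that
$$n^{1/2}|\lambda^T(\hat\theta_h-\theta_n)|\le|\lambda^TAW_n(z)|+6h^{-1/2}(2+M_n/r_1)\,m(\lambda)+o_p(1).\tag{A.2}$$
With probability arbitrarily near one, $\tilde\theta$ is one of a bounded number of grid points. It therefore suffices to prove (A.2) for a deterministic sequence $\tilde\theta=\theta+O(n^{-1/2})$.

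Smoothness implies that $g_\theta$ is continuously differentiable in $L^1$. It also gives $\tilde A\to A$, and $\tilde z\to z$ in $P_\theta$-probability. Thus $\tilde d\to d$ uniformly on $|e|\le p^{1/2}$, and all limit points of sequences in $\tilde K$ lie in $K$.

The maps $e\mapsto a_e$ and $e\mapsto\tilde a_e$ are $p^{1/2}$-Lipschitz in the supremum norm. Their empirical processes are therefore asymptotically equicontinuous on this ball (van der Vaart & Wellner, 1996, §2.11). It follows that $\sup_e|W_n(\tilde a_e-a_e)|=o_p(1)$, and that $\{W_n(z),M_n\}$ converges in law to $\{W(z),M\}$.

Under (G) or (R), at most $\{r+o_p(1)\}n^{1/2}$ cases are altered. This changes $S(e)$ by at most $2r_1+o_p(1)$. Differentiability in $L^1$ gives, uniformly in $e$,
$$r_0^{-1}n^{1/2}(E_{\theta_n}-E_{\tilde\theta})\tilde a_e=\tilde d(e)^T\tilde A^{-1}n^{1/2}(\theta_n-\tilde\theta)+o(1).$$
Consequently $v=\tilde A^{-1}n^{1/2}(\hat\theta_h-\theta_n)$ minimizes
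$$\sup_{e\in\tilde K}|W_n(a_e)+\beta_n(e)-\tilde d(e)^Tv|,\qquad\text{where }\sup_{e\in\tilde K}|\beta_n(e)|\le2r_1+o_p(1).$$

At $v_0=W_n(z)$ this criterion is at most $M_n+2r_1+o_p(1)$. By (A.1), $e^T\tilde d(e)$ increases continuously from $0$ to $\infty$ along each ray. So we can write $v-v_0=\tau e$ with $\tau\ge0$ and $e^T\tilde d(e)=h$. The triangle inequality at this $e$ gives
$$\tau h=\tilde d(e)^T(v-v_0)\le2(M_n+2r_1)+o_p(1).$$
Lemma 1 now yields (A.2).

Finally, $\operatorname{var}\{\lambda^TAW(z)\}\le|A\lambda|^2\le2m^2(\lambda)$. The loss in (2.2) is bounded and continuous for fixed $B$, so the lemma follows. ∎

Put $T_e=e^Tz-a_e$. This function vanishes unless $|e^Tz|>1$, and it satisfies
$$|T_e|\le|e^Tz|,\qquad|T_e-T_{e'}|\le|(e-e')^Tz|.\tag{A.3}$$

**LEMMA 3.** *(a) If $(p\log p)^{-1/2}\le h\le1$, then $EM^2\le Ch^2p\log p$.*

*(b) If $r\ge1$ and $h=1$, then $EM^2\le Cp$.*

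*(c) If $\|T_e\|_\nu\le1/p$ for all $e\in K$, then $EM^2\le C$.*

*Proof.* Let $\Pi$ be the projection in $L^2(\nu)$ onto the orthogonal complement of the coordinates of $z$. By (A.1), $a_e-d(e)^Tz=\Pi a_e=-\Pi T_e$. Since $K$ is symmetric and $T_{-e}=-T_e$,
$$M=\sup_{e\in K}W(\Pi T_e),\qquad\operatorname{var}W(\Pi T_e)\le\|a_e\|_\nu^2\le h\quad(e\in K).\tag{A.4}$$

We first record a bound for small functions. Suppose that a class of functions is a 1-Lipschitz image in $L^2(\nu)$ of a subset of $K$, and that its members have norm at most $1/p$. Dudley's bound gives, over this class,
$$E\sup_aW(\Pi a)\le C\int_0^{2/p}\{p\log(6p^{1/2}/\epsilon)\}^{1/2}d\epsilon\le C.\tag{A.5}$$
With (A.3), (A.4) and Gaussian concentration, this proves (c).

For (b), note that $r_0=1$. The functions $a_e$ are bounded by one and form a VC-subgraph class of index at most $p+2$. Hence $E\sup_eW^2(a_e)\le Cp$, by Dudley's bound and van der Vaart & Wellner (1996, Theorem 2.6.7). Also $|d(e)|\le\|a_e\|_\nu\le1$ on $K$, and $E|W(z)|^2\le p$. This proves (b).

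The proof of (a) has three steps. The first uses Maurey's sampling argument. The second uses dual Sudakov in the manner of Bourgain, Lindenstrauss & Milman (1989). Note that $ph\ge1$, and let $\pi$ be the probability measure $d\pi=|z|^2d\nu/p$.

*Step 1: $K$ is covered by $\exp(Cph\log p)$ Euclidean balls of radius $5h^{1/2}$.*

Draw $z_1,\dots,z_N$ independently from the law of $z$ under $\pi$. Let $\nu_N$ give mass $p/(N|z_j|^2)$ to $z_j$. The expected Frobenius norm of $\int zz^Td\nu_N-I$ is at most $p/N^{1/2}$.

On $|t|\le p^{1/2}$, the function $t\mapsto p|z|^{-2}\varphi(|z|t)$ has Lipschitz constant at most $2p^{3/2}$. Symmetrization and contraction, with $t=e^Tz/|z|$, give
$$E\sup_{|e|\le p^{1/2}}\Big|\int\varphi(e^Tz)\,d(\nu_N-\nu)\Big|\le Cp^2/N^{1/2}.$$
We can therefore fix a sample with $N\le Cp^6$ for which both errors are at most $1/p$.

Let $e\in K$. Then $\int\varphi(e^Tz)\,d\nu_N\le2h$, and $e$ is within $h^{1/2}$ of
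$$\int_{|e^Tz|\le1}z\,(e^Tz)\,d\nu_N+\int_{|e^Tz|>1}z\,(e^Tz)\,d\nu_N .$$
The first integral has length at most $2h^{1/2}$, by Cauchy–Schwarz. The second lies in the convex hull of the points $\pm2hz_j$.

Any point of this hull is the mean of a random choice among those points. An average of $k=\lceil ph\rceil$ independent choices has mean squared error at most $4h^2p/k\le4h$. So some such average is within $2h^{1/2}$ of the point. There are at most $(2N)^k$ averages, which proves the claim.

*Step 2: a partition that locates the clipped cases.*

Let $q=4\log_2p$ and $\|v\|_*=(\int|v^Tz|^qd\pi)^{1/q}$. Then $E\|\zeta\|_*\le(pq)^{1/2}$. Apply dual Sudakov to each ball of Step 1. This partitions $K$ into at most $\exp(Cph\log p)$ pieces, each of Euclidean diameter at most $10h^{1/2}$ and $\|\cdot\|_*$-diameter at most $1/4$.

Fix a piece $K'$ and a point $e_0\in K'$. Put $H=\{|e_0^Tz|>1/2\}$ and $D_H=\int_Hzz^Td\nu$. By (A.1),
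$$\nu(H)\le4h,\qquad\operatorname{tr}D_H\le4ph .$$
For $e\in K'$, the function $T_e1_{H^c}$ vanishes unless $|(e-e_0)^Tz|>1/2$. By Markov's inequality, that set has $\pi$-measure at most $2^{-q}=p^{-4}$. Therefore
$$\|T_e1_{H^c}\|_\nu^2\le|e|^2\,p\cdot p^{-4}\le p^{-2}.$$

*Step 3: the supremum.*

By (A.5), $E\sup_{K'}W\{\Pi(T_e1_{H^c})\}\le C$. By (A.3), the increments of $W\{\Pi(T_e1_H)\}$ have variance at most $(e-e')^TD_H(e-e')$. The Sudakov–Fernique comparison gives
$$E\sup_{K'}W\{\Pi(T_e1_H)\}\le E\sup_{K'}\zeta^TD_H^{1/2}(e-e_0)\le10h^{1/2}(\operatorname{tr}D_H)^{1/2}\le20hp^{1/2}.$$
Now apply Gaussian concentration on each piece, with the variance bound (A.4), and sum over the pieces. For $x>0$,
$$P(M>20hp^{1/2}+C+x)\le\exp\{Cph\log p-x^2/(2h)\}.$$
Integrating, and using $h^2p\log p\ge1$, proves (a). ∎

*Proof of Theorem 1.* In case (a), Lemma 3(a) gives $EM^2\le Cr_1^2$. In case (b), Lemma 3(b) gives $EM^2\le Cp$. Apply Lemma 2. ∎

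*Proof of Corollary 1.1.* Repeat the proof of Lemma 2 with
$$W_n(a)=r_0^{-1}n^{-1/2}\sum_i\{a(Z_i^0)-E_{\theta_n}(a\mid X_i^0)\}.$$
Its limit has variance at most $r_0^{-2}E_\theta a^2\le\|a\|_\nu^2$, which is all that Lemmas 2 and 3 use.

The conditional expectations defining $J$ and $d$ are continuous in $(x,\theta)$, and hence bounded and uniformly continuous on compact sets. Only $o_p(n)$ covariates are altered. So the law of large numbers and convexity give $\tilde A\to A$ in probability.

Changing $A$ to a nearby $A'$ changes $z$ by at most $2p^{1/2}\|A'A^{-1}-I\|$, uniformly in $\ell$. Thus $a_e$ is uniformly Lipschitz in $(A,e)$ on the relevant set. Equicontinuity then permits the random $\tilde A$, and $\tilde d\to d$ uniformly in probability.

The expansion of the centring term holds conditionally on each $X_i$, uniformly over the compact set. Each centred summand lies in $[-2,2]$, so the bound on $\beta_n$ becomes $4r_1+o_p(1)$. The rest of the proof is unchanged. ∎

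### Proofs of Theorems 2 and 3

**LEMMA 4.** *Suppose that $E(\ell\ell^T)=I$, that $P(\ell\ne0)\le\alpha^2$, and that $E|v^T\ell|\ge c_0\alpha|v|$ for all $v$. Then*
$$m(\lambda)\le2c_0^{-1}(1+r/\alpha)|\lambda|,$$
*and every influence function has $\operatorname{ineff}(\psi)\ge c_0^2\,p\,r^2/\{4(\alpha+r)^2\}$.*

*Proof.* Extend the functional $v^T\ell\mapsto v^T\lambda$ to $L^1$ by the Hahn–Banach theorem. This gives a real $\psi$ with $E(\psi\ell)=\lambda$ and $|\psi|\le|\lambda|/(c_0\alpha)$, which we may take to vanish where $\ell=0$. Centring it proves the first claim.

For an influence function, $p=E(\psi^T\ell)\le\alpha p^{1/2}\sup|\psi|$. So $\sup_{|\lambda|=1}\|\lambda^T\psi\|_r^2\ge r^2p/\alpha^2$, which proves the second. ∎

*Proof of Theorem 2.* At $\theta=0$ the information is $I$. By (3.1), Lemma 4 applies with $\alpha=r_0$ and an absolute $c_0$. This proves (a), and gives $m(\lambda)\le Cr_1|\lambda|$.

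By Proposition 1 we may assume that $r_1\le p^{1/2}$. Suppose that $R(\lambda)\le L^2|\lambda|^2$ for all $\lambda$. We must show that $L^2\ge cr_1p^{1/2}$ under (R), and that $L^2\ge cr_1p^{1/2}/(\log p)^6$ under (G). We may therefore also assume $L^2\le p$.

We use the identity behind the van Trees inequality (Gill & Levit, 1995), with a direction $\lambda$ that is correlated with the contamination. Correlating an estimator with the score is also the basis of the privacy lower bounds of Cai, Wang & Zhang (2023). For polynomial approximation in lower bounds, see Lepski, Nemirovski & Spokoiny (1999).

*Step 1: reduction to normal observations.*

Let the possible values of $Z$ have probabilities $\pi_j$ and scores $\ell_j$ at $\theta=0$, and put $b_j=\pi_j^{1/2}\ell_j$. For the $4p$ cells with $x\ne0$, listed first, $\pi_j=r_0^2/(4p)$ and $|b_j|=1/2$. For any others, $b_j=0$.

Given a vector $V$, form a sample $\mathcal Z_n(V)$ as follows. Round the numbers
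$$n\pi_j+n^{1/2}\Big(\pi_j^{1/2}V_j-\pi_j\sum_l\pi_l^{1/2}V_l\Big)$$
to integers, adjusting the last so that the sum is $n$. Use these as cell counts, and list the cases in random order. If a count is negative, use any sample.

Suppose that $V\sim N(\mu,I)$ with $\mu$ fixed. By the multinomial local limit theorem, $\mathcal Z_n(V)$ is within $o(1)$ in total variation of an independent sample with cell probabilities
$$\pi_j+n^{-1/2}\Big(\pi_j^{1/2}\mu_j-\pi_j\sum_l\pi_l^{1/2}\mu_l\Big)+o(n^{-1/2}).$$

Take $V_j=b_j^Tt+\xi_j+u_j$, where the $\xi_j$ are independent standard normal variables and $u_j=0$ for $j>4p$. Suppose that
$$\sum_j|u_j|\le r_1p^{1/2},\tag{A.6}$$
so that $\sum\pi_j^{1/2}|u_j|\le r/2$.

If $u$ is nonrandom and nonnegative, then $\mathcal Z_n(V)$ is within $o(1)$ of a contamination of type (G) at the parameter $tn^{-1/2}$. If $u$ is any function of $\xi$, the counts are obtained from those for $u=0$ by moving at most $rn^{1/2}/2+O(1)$ cases. So $\mathcal Z_n(V)$ is then within $o(1)$ of a contamination of type (R).

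Put $\Delta=n^{1/2}\hat\theta\{\mathcal Z_n(V)\}-t$, and let $\bar\Delta$ be its projection onto the ball of radius $10p$ about the origin. In the respective cases, for each fixed $t$ and unit vector $\lambda$,
$$\limsup_nE(\lambda^T\bar\Delta)^2\le L^2 .\tag{A.7}$$

*Step 2: a random contamination and a random direction.*

Let $\alpha=r_1/(50p^{1/2})$, and let $I_j$, $j\le4p$, be independent indicators with mean $\alpha$. We shall define $u_j$ and a coefficient $\gamma_j$ from $I_j$, $\xi_j$ and a further independent variable $U_j$. Write $\epsilon_j=\xi_j+u_j$. Let $f_*$ be the density of $\epsilon_j$, and put $\sigma=-f_*'/f_*$. The coefficient $\gamma_j$ will depend only on $(I_j,U_j)$, and will satisfy
$$E\gamma_j=0,\qquad E\{E(\gamma_j\mid\epsilon_j)-\sigma(\epsilon_j)\}^2\le p^{-6}.\tag{A.8}$$

For (R), let $U_j\sim N(0,1)$, and put
$$u_j=I_j(U_j-\xi_j),\qquad\gamma_j=I_jU_j/\alpha .$$
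Then $\epsilon_j$ is standard normal and independent of $I_j$. Hence $E(\gamma_j\mid\epsilon_j)=\epsilon_j=\sigma(\epsilon_j)$, and $E\gamma_j^2=1/\alpha$.

For (G), let $U_j$ be uniform on $[0,1]$, and put $u_j=I_jU_j$ and $D=\lceil\log p\rceil$. For a polynomial $Q$ of degree at most $D$, Markov's inequality for derivatives and the Legendre expansion give
$$\max_{[0,1]}|Q'|\le2D^2\max_{[0,1]}|Q|\le2D^2(D+1)\|Q\|_{L^2[0,1]} .$$
There is thus a polynomial $k$, with $\|k\|_{L^2[0,1]}\le4D^3$, such that the functional
$$\Gamma(Q)=\int_0^1kQ-EQ'(u_j)$$
vanishes on all polynomials of degree at most $D$. Put $\gamma_j=I_jk(U_j)/\alpha$. Then $E\gamma_j=0$ and $E\gamma_j^2\le16D^6/\alpha$.

To verify (A.8) in this case, let $\phi$ be the standard normal density and $H_i$ the Hermite polynomials. Then $\phi(y-u)=\phi(y)\sum_iu^iH_i(y)/i!$, and so
$$f_*(y)\{E(\gamma_j\mid\epsilon_j=y)-\sigma(y)\}=\Gamma\{\phi(y-\cdot)\}=\phi(y)\sum_{i>D}\Gamma(u^i)H_i(y)/i! .$$
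We have $f_*\ge\phi/2$ and $|\Gamma(u^i)|\le4D^3+i$. By orthogonality, the mean square in (A.8) is at most $2\sum_{i>D}(4D^3+i)^2/i!$. This is below $p^{-6}$ for $p\ge p_0$.

In both constructions $E\exp|u_j|\le1+6\alpha$. So (A.6) fails with probability at most
$$\exp(24p\alpha-r_1p^{1/2})\le\exp(-p^{1/2}/2).$$

Put $\Lambda=\sum_j\gamma_jb_j$, so that $E|\Lambda|^2=pE\gamma_1^2$. Draw $t$ independently from a smooth, compactly supported density $\omega$, spread out enough that $\int|\nabla\omega|\le1/(10p)$.

Conditionally on $t$ and all the $(I_j,U_j)$, the vector $\Lambda$ is fixed. If $u$ is reset to zero whenever (A.6) fails, then (A.7) applies conditionally. The resetting changes the expectations below by at most $100p^2\exp(-p^{1/2}/2)$, which is at most one for $p\ge p_0$. Since $\bar\Delta$ is bounded, the reverse Fatou lemma gives, for the original $u$,
$$\limsup_nE\{(\Lambda^T\bar\Delta)^2/|\Lambda|^2\}\le L^2+1,\qquad\limsup_nE|\bar\Delta|^2\le pL^2+1\le2p^2,\tag{A.9}$$
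with $0/0=0$. In particular, $P(|\Delta|<10p)\ge1/2$ for large $n$.

*Step 3: integration by parts.*

The joint density of $t$ and the first $4p$ coordinates of $V$ is $\omega(t)\prod_jf_*(V_j-b_j^Tt)$. All other randomness used by the estimator is independent of these variables and of the $\gamma_j$.

Projection onto a ball is Lipschitz. Its divergence is $p$ inside the ball and nonnegative outside. Integration by parts in $t$ therefore gives
$$E\Big\{\bar\Delta^T\sum_jb_j\sigma(\epsilon_j)\Big\}+\int E(\bar\Delta\mid t)^T\nabla\omega(t)\,dt\ \ge\ p\,P(|\Delta|<10p)\ \ge\ p/2 .$$
The second term on the left is at most one.

By (A.8), replacing each $\sigma(\epsilon_j)$ by $E(\gamma_j\mid\epsilon_j)$ changes the first term by at most $10p\cdot2p\cdot p^{-3}\le1$. The pairs $(\epsilon_j,\gamma_j)$ are independent, and $\bar\Delta$ depends on them only through the $\epsilon_j$. After the replacement, the first term thus equals $E(\bar\Delta^T\Lambda)$. By Cauchy–Schwarz and (A.9),
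$$p/2-2\le(L^2+1)^{1/2}(pE\gamma_1^2)^{1/2}.$$
Hence $L^2+1\ge p/(16E\gamma_1^2)$. The right side is at least $cr_1p^{1/2}$ under (R), and at least $cr_1p^{1/2}/(\log p)^6$ under (G). Increasing $p_0$ absorbs the additive one. This proves (b) and (c). ∎

*Proof of Theorem 3.* In this proof the constants depend on $\kappa$. The tail assumption bounds the fourth moments of $v^T\ell$, and so $E|v^T\ell|\ge c|v|$. Lemma 4 with $\alpha=1$ gives the assertion about influence functions.

We next bound $A$. Let $a$ be its Frobenius norm. Then $E|A\ell|^2=a^2$ and, by Minkowski's inequality, $E|A\ell|^4\le Ca^4$. The Paley–Zygmund inequality gives $P(|A\ell|\ge a/2)\ge c$. Taking traces in (2.4),
$$p\ge E\min(|A\ell|^2,\ p^{1/2}|A\ell|)\ge c\min(a^2,\ p^{1/2}a).$$
Thus $a\le Cp^{1/2}$, and $E(1/w)\le1+a/p^{1/2}\le C$. By Cauchy–Schwarz,
$$c|v|^2\le(E|v^T\ell|)^2\le E\{w(v^T\ell)^2\}\,E(1/w)\le C|A^{-1}v|^2 .$$
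So $A$ has operator norm at most $C$. It follows that, for $|e|\le1$,
$$\int_{|e^Tz|>1}(e^Tz)^2d\nu\le E\{(e^TA\ell)^21(|e^TA\ell|>1)\}\le C|e|^2\exp(-c/|e|^2).$$

Choose $c_\kappa$ so small that, with $h=c_\kappa/\log p$, we have $2h\le1$ and the right side is at most $|e|^2/p^2$ whenever $|e|^2\le2h$. By (A.1), $e^Td(e)>h$ on the sphere $|e|^2=2h$. Since $e^Td(e)$ increases along rays, $K$ lies inside this sphere. Therefore $\|T_e\|_\nu\le1/p$ on $K$. Lemmas 3(c) and 2 complete the proof. ∎
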